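# Exponential Worst-case Settling Time of the Distributed Finite-time Differentiator Along Directed Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds for the distributed finite-time differentiator (DFD) of Chen, Du and Li. Suppose that the network contains a unit-weight chain of $N$ agents, each hearing only its predecessor. Let $k_1,k_2$ be any positive gains, let $\kappa=k_1^2/k_2$, and let $N$ exceed an absolute multiple of $1+\kappa$. Then the worst-case settling time, peak error and noise gain are at least exponential in $N/(1+\kappa)$, even with the leader at rest and no disturbance. The proof constructs a self-similar wave which each agent passes on larger and slower. For the chain and for a strongly connected ring, upper bounds with exponents of the same order hold when $\kappa\ge48$ and $k_2$ is at least twice the disturbance bound. On that ring, the gain ratio of order $N^2$ required by the original theorem can be lowered to order $N$, and no further, if the normalized settling time is to stay bounded.

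## I. Introduction

An exact differentiator recovers $\dot f$ from $f$ in finite time when a bound on $\ddot f$ is known. The standard example is the super-twisting differentiator [2]. In [1], it was extended to a strongly connected directed network in which only some agents measure $f$, and a continuous consensus controller was derived from it. Arbitrary-order versions were given in [3], [4]. For undirected graphs, accuracy under noise and sampling was studied in [4], and a Lyapunov framework for gain selection was developed in [5]. These works give sufficient conditions on a given network. To the best of our knowledge, no lower bound is known for the growth of the DFD's settling time or noise gain with the depth of the network.

For linear systems, such growth is called string instability and is proved in the frequency domain [6], [7], [8]. In [9], length-independent disturbance bounds were ruled out for a broad class of nonlinear discrete-time controllers. These results do not determine the settling time of the undisturbed DFD, which has no linearization at its equilibrium.

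This paper has three contributions.

1. For every pair of positive gains, we construct a growing traveling wave of the undisturbed DFD chain.
2. We deduce exponential lower bounds on every network containing a sufficiently deep relay, which is a chain or its layered generalization (Theorems 1 and 2).
3. We prove an upper bound (Theorem 3). On a chain and on a ring, for $\kappa\ge48$, it shows that the exponent has the right order and determines how far the gain condition of [1] can be relaxed.

*Notations.* We write $\lfloor s\rceil^{1/2}=\mathrm{sgn}(s)|s|^{1/2}$ and $s_+=\max\{s,0\}$. The set-valued sign $\mathrm{Sgn}$ has $\mathrm{Sgn}(0)=[-1,1]$. Functions and inequalities act on vectors componentwise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. An *absolute* constant depends on neither the network nor the gains.

## II. Necessary preparation

### A. Graph theory

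The followers are $1,\dots,n$ and the leader is vertex $0$. Agent $i$ hears vertex $m\ne i$ if $a_{im}>0$, and $a_{im}=0$ otherwise. Let $L$ be the follower Laplacian, $B=\mathrm{diag}(a_{10},\dots,a_{n0})$ and $H=L+B$. With $e_0=0$,
$$(H\mathbf e)_i=\sum_{m=0}^n a_{im}(e_i-e_m).$$

A *relay of depth $N$ and weight $a>0$* is a sequence of disjoint nonempty vertex sets $V_0,\dots,V_N$ with the following property. For $j\ge1$, each $i\in V_j$ is a follower, hears only vertices of $V_{j-1}$, and has $\sum_m a_{im}=a$. The set $V_0$ may contain the leader. The rest of the network is unrestricted and may feed $V_N$ back to $V_0$.

### B. Some useful lemmas

**Lemma 1.** For real $p,q$,
$$\big|\lfloor p\rceil^{1/2}-\lfloor q\rceil^{1/2}\big|\le\sqrt{2|p-q|},\qquad |q|^{1/2}\big|\lfloor p\rceil^{1/2}-\lfloor q\rceil^{1/2}\big|\le 2|p-q|.$$
If $M>0$ and $-M^2\le q\le p\le M^2$, then $\lfloor p\rceil^{1/2}-\lfloor q\rceil^{1/2}\ge(p-q)/(2M)$.

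**Proof:** For equal signs, the absolute difference is $|p-q|/(\sqrt{|p|}+\sqrt{|q|})$. For opposite signs, it is $\sqrt{|p|}+\sqrt{|q|}$, and $|p-q|=|p|+|q|$. All three inequalities follow in each case. ∎

**Lemma 2.** Let $k>0$ and let $F$ be bounded and piecewise continuous. The problem
$$\dot Y=F-k\lfloor Y\rceil^{1/2},\qquad Y(1)=0 \tag{1}$$
has a unique forward solution, with the following properties.

- (a) The solutions for $F$ and $\tilde F$ differ at time $t$ by at most $\int_1^t|F-\tilde F|$.
- (b) If $F$ takes values in a closed interval containing $0$, then so does $k\lfloor Y\rceil^{1/2}$.
- (c) If $F\ge p>0$ on $[1,t]$, then $Y(t)\ge\min\{p(t-1)/2,\ p^2/(4k^2)\}$.

**Proof:** The right side of (1) is continuous and decreasing in $Y$. This gives existence, uniqueness, (a) and (b). For (c), note that $\dot Y\ge p/2$ whenever $Y\le p^2/(4k^2)$. ∎

**Lemma 3** (Schauder [10]). A continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.

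## III. Motivations

The differentiator via absolute position information in [1] is
$$\dot{\hat p}_i=\hat q_i-k_1\lfloor y_i\rceil^{1/2},\qquad \dot{\hat q}_i=-k_2\,\mathrm{sgn}(y_i),\qquad y_i=\sum_{m=0}^n a_{im}(\hat p_i-\hat p_m),$$
where $\hat p_0=f$. Put $e_i=\hat p_i-f$ and $z_i=\hat q_i-\dot f$, and allow a measurement noise $\nu_i$ in $y_i$. Then
$$\dot{\mathbf e}=\mathbf z-k_1\lfloor \mathbf y+\boldsymbol\nu\rceil^{1/2},\qquad \dot{\mathbf z}\in-k_2\,\mathrm{Sgn}(\mathbf y+\boldsymbol\nu)+\mathbf d,\qquad \mathbf y=H\mathbf e, \tag{2}$$
with $d_i=-\ddot f$. The differentiator via relative positions and the consensus controller of [1] lead to the same system with other disturbances $d_i$.

We take $\mathbf d$ and $\boldsymbol\nu$ measurable, with $\|\mathbf d\|\le l$ and $\|\boldsymbol\nu\|\le\varepsilon$. Solutions are understood in the sense of Filippov [11], and they exist for all forward time. The size of the state $\mathbf x=(\mathbf e,\mathbf z)$ is
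$$|\mathbf x|=\max_i\max\{|z_i|,\ k_1|y_i|^{1/2}\}.$$

**Definition 1 (Worst-case settling time).** $T(R)\in[0,\infty]$ is the supremum of the settling times of solutions of (2) with $|\mathbf x(0)|\le R$, $\|\mathbf d\|\le l$ and $\boldsymbol\nu=\mathbf0$. The *normalized* settling time is $k_2T(R)/R$.

**Definition 2 (Noise gain).** For $\varepsilon>0$, $\Gamma$ is the supremum of $\|\mathbf z(t)\|/\sqrt{k_2\varepsilon}$ over $t\ge0$ and all solutions with $\mathbf x(0)=\mathbf0$, $\|\mathbf d\|\le l$ and $\|\boldsymbol\nu\|\le\varepsilon$.

One might expect these quantities to depend mildly on depth. A converged exact differentiator copies an admissible input without error, so a chain of them amplifies no admissible signal. We show that there is nevertheless a transient which each agent reproduces with its duration multiplied by some $r>1$ and its position amplitude multiplied by $r^2$.

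## IV. Lower bounds for the distributed finite-time differentiator

### A. Problem statement

**Assumption 1.** Every follower can be reached from the leader along a directed path.

This includes the networks of [1], and it makes $H$ nonsingular.

**Assumption 2.** The network contains a relay of depth $N$ and weight $a$.

Throughout this section, $k_1,k_2>0$ are arbitrary and
$$\kappa=ak_1^2/k_2,\qquad k=\sqrt\kappa,\qquad K=1+\kappa .$$
For $\tau>0$, substitute
$$\mathbf e(t)=k_2\tau^2\tilde{\mathbf e}(t/\tau),\quad \mathbf z(t)=k_2\tau\tilde{\mathbf z}(t/\tau),\quad \boldsymbol\nu(t)=ak_2\tau^2\tilde{\boldsymbol\nu}(t/\tau),\quad H=a\tilde H. \tag{3}$$
This turns (2) into the *normalized system*, which has gains $(k,1)$ and relay weight $1$. Moreover, $|\mathbf x|=k_2\tau|\tilde{\mathbf x}|$. The proofs in this section use the normalized system with $\mathbf d=\mathbf0$, and tildes are dropped.

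### B. Construction of a growing wave

Define a continuous function $Z$ on $(0,\infty)$ by $Z(t)=\frac32-t$ on $[1,3]$ and $Z(3t)=-3Z(t)$. For $D\in(0,1]$, put
$$\theta=3-2D,\qquad r=3/\theta,\qquad\text{so that}\quad D=\tfrac32(1-1/r).$$
On $[1,3]$, a direct computation gives
$$\Delta(t):=Z(t)-Z(rt)/r=D-2(t-\theta)_+ .$$
In particular, for $t\in[\theta,3]$,
$$-\int_t^3\Delta=(3-t)\big(3D-(3-t)\big)\ge D(3-t). \tag{4}$$

**Lemma 4.** Let $D_0=1/(500K)$. There exist $D\in[D_0,1)$ and $Y\in C^1(0,\infty)$ such that, with $X=k\lfloor Y\rceil^{1/2}$,
$$\dot Y(t)=Z(t)-X(t)-\frac{Z(rt)-X(rt)}r,\qquad Y(3t)=-9Y(t). \tag{5}$$
Moreover, $Y(1)=Y(3)=0$, $\ 0<X\le\frac32$ on $(1,3)$, and
$$Y(t)\ge D(3-t)\quad\text{on }[\theta,3]. \tag{6}$$

**Proof:** Let
$$\mathcal S=\{X\in C[1,3]:0\le X\le\tfrac32\}\times[D_0,1].$$
For $(X,D)\in\mathcal S$, let $Y$ solve (1) with
$$F(t)=\begin{cases}D+X(rt)/r,&1\le t\le\theta,\\ \Delta(t)-\frac3rX(rt/3),&\theta<t\le3.\end{cases} \tag{7}$$
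Map $(X,D)$ to $\big(k\sqrt{Y_+},\ \Pi(D+Y(3))\big)$, where $\Pi$ is the projection onto $[D_0,1]$.

We have $-\frac92\le F\le\frac32$. By Lemma 2(b), the map takes $\mathcal S$ into itself and $|\dot Y|\le6$. Its image is therefore relatively compact. The function $F$ depends continuously on $(X,D)$ in $L^1$, so the map is continuous by Lemma 2(a). Lemma 3 gives a fixed point.

At this fixed point, $X=k\sqrt{Y_+}$, and $Y>0$ on $(1,\theta]$ by Lemma 2(c). Also, $Y(3)>0$ forces $D=1$, while $Y(3)<0$ forces $D=D_0$. We exclude both cases.

*The first step* is to prove (6) whenever $Y(3)\ge0$. Near $t=3$ we have $F\le\Delta<0$. If $Y(t)\le0$ at such a time $t<3$, then $Y(3)<0$. Hence $Y>0$ just to the left of $3$.

Let $(t_0,3)$ be the largest such subinterval of $(\theta,3)$ on which $Y>0$. There $\dot Y\le\Delta$, so (4) gives $Y(t)\ge D(3-t)$. Thus $Y(t_0)>0$, which forces $t_0=\theta$ and proves (6). If $D=1$, then $\theta=1$ and (6) contradicts $Y(1)=0$. Therefore $Y(3)\ge0$ implies $D<1$ and $Y(3)=0$.

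*The second step* is to exclude $Y(3)<0$. In this case $D=D_0$. Let $M=\max X\le\frac32$. If $Y(t)>0$ and $t_0$ is the last zero of $Y$ before $t$, then (7) gives
$$Y(t)\le2D+\int_{t_0}^{\min\{rt,3\}}X-\int_{t_0}^tX\le2D+2DM\le5D .$$
Hence $M^2\le5\kappa D_0\le1/100$.

Now let $t\in(\theta,3)$ be the first zero of $Y$ after $1$. Using $1-r^{-2}\le4D/3$ and $r-1\le D$, we obtain
$$\begin{aligned}0=Y(t)&=\int_1^t\Delta+r^{-2}\int_r^3X-\int_1^tX-\frac3r\int_\theta^tX(r\sigma/3)\,d\sigma\\&\ge D(2-6D)-\tfrac83DM-DM-6DM\\&\ge D(2-6D-10M)>0.\end{aligned}$$
This is a contradiction.

Thus $Y(3)=0$, $D<1$, and $Y>0$ on $(1,3)$. Extend $Y$ by $Y(3t)=-9Y(t)$. Then $X(3t)=-3X(t)$, so (1) and (7) give the differential equation in (5) on $[1,3]$. By scaling, it holds for all $t>0$. Its right side is continuous, so $Y\in C^1$. ∎

To obtain the right exponent, we need the wave to cross zero with a slope that stays bounded below as $\kappa$ grows.

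**Lemma 5.** There is an absolute constant $c_0\in(0,1]$ such that the function of Lemma 4 satisfies
$$Y(t)\ge c_0\min\{t-1,\ 3-t,\ 1/K\},\qquad 1\le t\le3 .$$

**Proof:** If $D\ge10^{-3}$, use Lemma 2(c) with $p=D$ on $[1,\theta]$, and use (6) on $[\theta,3]$.

Assume now that $D<10^{-3}$. Since $D\ge D_0$, we have $\kappa>1$ and $\kappa D>10^{-3}$. Also, $r<1.001$ and $\theta>2.99$. Put $\eta=1/12000$, $\bar X=\min\{X,\eta\}$ and $W=\frac32-X$. On $[1,\theta]$,
$$\dot Y(t)=W(t)-W(rt)/r. \tag{8}$$

*Step 1: $\bar X$ is nondecreasing on $[1,\frac52]$.* The set $S=\{t\in[1,3]:\dot Y(t)\le0\}$ is compact and nonempty. Let $t_0$ be the largest maximizer of $W(t)/t$ on $S$.

Suppose that $W(t_0)/t_0>3/(2\theta)$. Then $t_0<\theta$, and (8) gives $W(rt_0)\ge rW(t_0)>W(t_0)$. A minimizer $t_1$ of $Y$ on $[t_0,rt_0]$ therefore satisfies $t_1>t_0$, and hence $t_1\in S$. But
$$\frac{W(t_1)}{t_1}\ge\frac{W(rt_0)}{rt_0}\ge\frac{W(t_0)}{t_0},$$
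contrary to the choice of $t_0$.

Consequently, $X(t)\ge\frac32(1-t/\theta)$ on $S$. This exceeds $\frac15$ when $t\le\frac52$. So $\dot Y>0$ wherever $t\le\frac52$ and $X\le\frac15$, which proves the claim.

*Step 2: the interval $[1,2]$.* Let $t_\eta$ be the first time in $[1,2]$ at which $X=\eta$, or $2$ if there is none. On $[1,t_\eta]$, Step 1 gives
$$\dot Y=D-\tfrac23DX(t)+\frac{X(rt)-X(t)}r\ge\frac D2+\frac{\bar X(rt)-\bar X(t)}{2t}\ge\frac D2 .$$
If $t_\eta=2$, then $\eta^2\ge\kappa D/2$, which is false. Thus $X(t_\eta)=\eta$, and $\bar X=\eta$ on $[t_\eta,rt_\eta]$. Integrating and using $\ln r\ge2D/3$ yields
$$\frac{\eta^2}\kappa\ge\frac12\int_1^{t_\eta}\big(\bar X(rt)-\bar X(t)\big)\frac{dt}t=\frac12\int_1^r\big(\eta-\bar X(t)\big)\frac{dt}t\ge\frac D6\big(\eta-\bar X(\sqrt r)\big).$$
Hence $\eta-\bar X(\sqrt r)\le6000\eta^2=\eta/2$, and so
$$X\ge\eta/2\quad\text{on }[\sqrt r,\tfrac52]. \tag{9}$$
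It follows that $F\ge\eta/4$ on $[1,2]$. Lemma 2(c) gives the required bound there.

*Step 3: the interval $[\theta,3]$.* For $\sigma\in[3-D,3]$ we have $r\sigma/3\in[\sqrt r,r]$, so $\frac3rX(r\sigma/3)\ge\eta$ by (9). Integrating (1) backward from $3$ and using (4) and (7), we get
$$Y(t)\ge\eta\min\{3-t,D\}\ge\eta(3-t)/2\quad\text{on }[\theta,3]. \tag{10}$$

*Step 4: the interval $[2,\theta]$.* Suppose that the minimum $X_*=X(t_0)$ of $X$ on this interval is less than $\eta/100$. By (9) and (10), $X(2)\ge\eta/2$ and $X(\theta)^2\ge\eta\kappa D>\eta/1000$. Thus $t_0$ is interior and $\dot Y(t_0)=0$.

By (8), $X(rt_0)<X_*$, so $rt_0\in(\theta,3]$. Then (10) gives
$$\theta-t_0\le3-rt_0\le\frac{2X_*^2}{\eta\kappa}.$$
Since $\dot Y\le\frac32$ on $[1,\theta]$,
$$\eta D\le Y(\theta)\le\frac{X_*^2}\kappa+\frac{3X_*^2}{\eta\kappa}\le\frac{4X_*^2}{\eta\kappa}.$$
This implies $X_*^2>\eta^2/4000$, a contradiction. Hence $Y\ge\eta^2/(10^4\kappa)$ on $[2,\theta]$. ∎

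We now define the wave. Let $P(t)=\int_0^t(Z-X)$. For $j\ge0$, put
$$P_j(t)=r^{2j}P(t/r^j),\qquad Z_j(t)=r^jZ(t/r^j),\qquad Y_j(t)=r^{2j}Y(t/r^j),$$
all extended by zero at $t=0$. By (5) and $\dot Z=-\mathrm{sgn}\,Y$,
$$P_j-P_{j-1}=Y_j\ \ (j\ge1),\qquad \dot P_j=Z_j-k\lfloor Y_j\rceil^{1/2},\qquad \dot Z_j=-\mathrm{sgn}\,Y_j\ \text{ a.e.} \tag{11}$$
Thus $(P_j,Z_j)_{j\ge1}$ solves the normalized chain driven by $P_0$. Scaling the bounds on $[1,3]$ gives, for every $j$,
$$|Z_j(t)|\le t/2,\qquad k|Y_j(t)|^{1/2}\le3t/2,\qquad|\dot P_j(t)|\le2t. \tag{12}$$

The positive zeros of $Y_j$ form the set $\mathcal Z_j=\{3^mr^j:m\in\mathbb Z\}$. For $s\in\mathcal Z_j$ and $t\in[s,3s]$, we have $|Y_j(t)|=s^2Y(t/s)$. Lemma 5 therefore gives, with $c_1=c_0/9$,
$$|Y_j(t)|\ge c_1t\min\{\mathrm{dist}(t,\mathcal Z_j),\ t/K\}. \tag{13}$$

### C. Persistence of the wave in a finite network

The wave is driven by the unbounded signal $P_0$, which the actual network does not supply. The next lemma shows that its absence takes exponentially long to affect $V_N$. The argument is in the spirit of the Lieb–Robinson propagation bound [12], with (13) compensating for the lack of Lipschitz continuity.

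**Lemma 6.** There are absolute constants $c,C>0$ with the following property. Let $N\ge CK$ and put
$$\Theta=\exp(cN/K). \tag{14}$$
Consider a solution of the normalized system on $[1,\infty)$ with $\mathbf d=\boldsymbol\nu=\mathbf0$. For $i\in V_j$, let $\xi_i$ be $e_i-P_j$ plus a constant. Suppose that $|\xi_i(t)|\le2t^2$ for $i\in V_0$, and that for $i\in V_j$ with $j\ge1$,
$$\xi_i(1)=0,\qquad z_i(1)=Z_j(1),\qquad y_i-Y_j=\xi_i-\sum_m a_{im}\xi_m . \tag{15}$$
Then there is $s\ge3\Theta$ such that every $i\in V_N$ satisfies
$$|z_i(3s)|\ge s,\qquad|e_i(3s)-e_i(3s/2)|\ge s^2. \tag{16}$$

**Proof:** Put $\delta=c_1/10^4$ and $h=\delta/K$. For $j\ge1$ and $i\in V_j$, let $\zeta_i=z_i-Z_j$ and
$$E_j(t)=t^{-2}\max_{i\in V_j}|\xi_i(t)|+\delta t^{-1}\max_{i\in V_j}|\zeta_i(t)|.$$
Define $E_0$ by the first term alone, so that $E_0\le2$.

*The first step* is to show that on any window $I=[t_0,(1+h)t_0]$, for $j\ge1$,
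$$\sup_IE_j\le\tfrac52E_j(t_0)+\tfrac14\sup_IE_{j-1}. \tag{17}$$
The equations, the quantities $E_j$ and the bound (13) are invariant under the time scaling in (3), with $\mathcal Z_j$ rescaled accordingly. So we may take $t_0=1$.

At most one point of $\mathcal Z_j$ lies within distance $\frac14$ of $I$. Let $t_*$ be its projection onto $I$, or any point of $I$ if there is none. Since $h\le\min\{\frac14,1/K\}$, (13) gives
$$|Y_j(t)|\ge c_1|t-t_*|\quad\text{on }I .$$

Let $A_j$ and $Q_j$ be the maxima of $|\xi_i|$ and $|\zeta_i|$ over $V_j\times I$. Let $A_j^0$ and $Q_j^0$ be the corresponding maxima at time $t_0$. By (15), $|y_i-Y_j|\le\mu:=A_j+A_{j-1}$ on $I$.

A selection from $\mathrm{Sgn}(y_i)$ can differ from $\mathrm{sgn}\,Y_j$ only where $|Y_j|\le\mu$. This set has measure at most $2\mu/c_1$. Hence
$$Q_j\le Q_j^0+4\mu/c_1 .$$
By Lemma 1 and $k^2h\le\delta$,
$$\int_Ik\big|\lfloor y_i\rceil^{1/2}-\lfloor Y_j\rceil^{1/2}\big|\le\frac{2k\mu}{\sqrt{c_1}}\int_I\frac{dt}{|t-t_*|^{1/2}}\le6\mu\sqrt{\delta/c_1}.$$
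Therefore $A_j\le A_j^0+\delta Q_j+6\mu\sqrt{\delta/c_1}$. Combining the two estimates gives
$$\sup_IE_j\le A_j+\delta Q_j\le A_j^0+2\delta Q_j^0+\Big(\frac{8\delta}{c_1}+6\sqrt{\frac\delta{c_1}}\Big)\mu\le2E_j(t_0)+\frac\mu{10}.$$
Since $\mu\le2(\sup_IE_j+\sup_IE_{j-1})$, inequality (17) follows.

*The second step* is to iterate (17). Let $E_{j,w}$ be the supremum of $E_j$ on $[(1+h)^{w-1},(1+h)^w]$, and let $E_{j,0}=E_j(1)$. Then $E_{0,w}\le2$, and $E_{j,0}=0$ for $j\ge1$. By (17),
$$E_{j,w}\le\tfrac52E_{j,w-1}+\tfrac14E_{j-1,w}.$$
Induction gives $E_{j,w}\le2\cdot5^w2^{-j}$.

Set $c=\delta/40$. Choose $C\ge5$ so large that $N\ge CK$ implies $2(0.7)^N\le\delta/100$ and $\Theta\ge27$. Since $5^{1/5}/2<0.7$, we have $E_N\le\delta/100$ up to the time
$$t_1=(1+h)^{\lfloor N/5\rfloor}\ge e^{hN/20}=\Theta^2\ge27\Theta .$$

Choose $s\in\mathcal Z_N\cap[t_1/9,t_1/3]$, so that $s\ge3\Theta$. On $[s,3s]$, every $i\in V_N$ has $|\zeta_i|\le t/100$ and $|\xi_i|\le t^2/100$. The first inequality in (16) follows from $|Z_N(3s)|=3s/2$.

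On $[3s/2,3s]$, the derivative $\dot P_N$ has constant sign and $|\dot P_N(t)|\ge t-3s/2$. Thus
$$|e_i(3s)-e_i(3s/2)|\ge\tfrac98s^2-\tfrac1{100}\big(9+\tfrac94\big)s^2\ge s^2 .$$
This proves (16). ∎

### D. Settling time, peaking and noise gain

Below, $c$ and $C$ are the constants of Lemma 6, and $\Theta=\exp\big(cN/(1+\kappa)\big)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $k_1,k_2>0$, and let $N\ge C(1+\kappa)$. For every $R>0$ there is an initial state with $|\mathbf x(0)|\le R$ such that every solution of (2) from it, with $\mathbf d=\boldsymbol\nu=\mathbf0$, satisfies
$$\sup|z_i|\ge\Theta R,\qquad\sup|\dot e_i|\ge\Theta R,\qquad\sup|e_i|\ge\Theta^2R^2/k_2\qquad(i\in V_N).$$
The suprema are taken over $t\ge\Theta R/k_2$. In particular, for every $l\ge0$,
$$T(R)\ge\frac R{k_2}\exp\Big(\frac{cN}{1+\kappa}\Big).$$

**Proof:** Normalize with $\tau=2R/(3k_2)$, and call the initial time $1$. For $i\in V_j$ with $j\ge1$, set $y_i(1)=Y_j(1)$ and $z_i(1)=Z_j(1)$. For all other followers, set $y_i(1)=z_i(1)=0$. This determines $\mathbf e(1)=H^{-1}\mathbf y(1)$. By (12), the normalized size is at most $\frac32$, so the original size is at most $R$.

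For $i\in V_j$, define
$$\xi_i(t)=e_i(t)-e_i(1)-P_j(t)+P_j(1).$$
Then (15) holds by (11).

To bound $\xi_i$ on $V_0$, let $M(t)=\|\mathbf e(t)-\mathbf e(1)\|$. If $e_i(t)-e_i(1)=M(t)$, then $y_i(t)\ge y_i(1)$, and so
$$\dot e_i\le|z_i(t)|+k|y_i(1)|^{1/2}\le\big(t-\tfrac12\big)+\tfrac32\le2t .$$
The case of the opposite sign is symmetric. Thus $\dot M\le2t$ a.e. and $M\le t^2$. With (12), this gives $|\xi_i|\le2t^2$ on $V_0$.

Lemma 6 now applies. On $[3s/2,3s]$, the maxima of $|z_i|$, $|\dot e_i|$ and $|e_i|$ are at least $s$, $2s/3$ and $s^2/2$, respectively. This interval begins after an elapsed time $3s/2-1\ge s\ge3\Theta$. Undoing (3) gives the result. ∎

**Theorem 2.** Under the hypotheses of Theorem 1, let $\varepsilon>0$ and $\mathbf d=\mathbf0$. There is a noise with $\|\boldsymbol\nu\|\le\varepsilon$, acting only on $V_1$ and only for $t\le\sqrt{\varepsilon/(2ak_2)}$, for which some solution with $\mathbf x(0)=\mathbf0$ satisfies
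$$\sup_t|z_i|\ge\Theta\sqrt{k_2\varepsilon/a},\qquad\sup_t|e_i|\ge\Theta^2\varepsilon/a\qquad(i\in V_N).$$
In particular, $\Gamma\ge\Theta/\sqrt a$.

**Proof:** Normalize with $\tau=\sqrt{\varepsilon/(2ak_2)}$, so that the noise bound becomes $2$. On $[0,1]$, set $(e_i,z_i)=(P_j,Z_j)$ for $i\in V_j$ with $j\ge1$. Let the other followers follow any noise-free solution of their own equations, started at zero and driven by these signals.

If one of the other followers has $e_i=\|\mathbf e\|$, then $y_i\ge0$ and $\dot e_i\le|z_i|\le t$. The opposite sign is symmetric. Together with (12), this gives $\|\mathbf e(t)\|\le t^2$.

For $i\in V_1$ and $t\le1$, put
$$\nu_i=\sum_m a_{im}e_m-P_0 .$$
Then $|\nu_i|\le2$ and $y_i+\nu_i=Y_1$. By (11), we have a solution of the whole system on $[0,1]$.

Continue this solution in any way with $\boldsymbol\nu=\mathbf0$. The same maximum argument keeps $\|\mathbf e(t)\|\le t^2$. Hence Lemma 6 applies with $\xi_i=e_i-P_j$, and undoing (3) gives the bounds. ∎

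**Remark 1.** When $V_0$ is the leader alone, the noise in Theorem 2 is an error in the measurement of $f$. In this case the effect does not depend on choosing among several solutions. Start the relay on the wave at any $t_0\in(0,1)$. Inequality (17), with $E_0$ replaced by $0$, forces every solution to follow the wave until time $1$. The bounds therefore hold for every solution from suitable arbitrarily small initial states.

**Remark 2.** The theorems concern the worst case and say nothing about typical initial states or random noise. The constants have not been optimized, and the value of $c$ given by the proof is extremely small. What is determined is the order of the exponent.

## V. An upper bound on settling time and noise gain

The next result uses a weighted maximum norm, a standard device for positive systems [13].

**Theorem 3.** Let Assumption 1 hold. Suppose that $\boldsymbol\varphi\ge\mathbf1$ and $H\boldsymbol\varphi\ge\lambda\boldsymbol\varphi$ for some $\lambda>0$, and put $\Phi=\|\boldsymbol\varphi\|$. If $k_2>l$ and $\lambda k_1^2\ge16k_2$, then every solution of (2) satisfies
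$$|\mathbf x(t)|\le\max\Big\{6\Phi|\mathbf x(0)|-(k_2-l)t,\ \ 18\Phi k_1\|H\|\sqrt\varepsilon/\lambda\Big\}. \tag{18}$$

**Proof:** It suffices to treat $\varepsilon>0$, since the noise-free case follows by letting $\varepsilon\downarrow0$. Fix $g_0>2|\mathbf x(0)|$ and define
$$\mathbf u=\mathbf z-k_1\lfloor\mathbf y\rceil^{1/2},\qquad \psi_i(t)=\varphi_i\max\Big\{g_0-\frac{k_2-l}{3\Phi}t,\ \frac{6k_1\|H\|\sqrt\varepsilon}\lambda\Big\}.$$
Each $\psi_i$ is nonincreasing, with $\dot\psi_i\ge-(k_2-l)/3$. Since $\lambda\le H_{ii}\le\|H\|$, we also have $\psi_i\ge6k_1\sqrt\varepsilon$.

We claim that $|u_i|<\psi_i$ and $|z_i|<2\psi_i$ for all $i$ and $t$. This holds at $t=0$. Suppose that equality first occurs at time $t_*$ for agent $i$. By symmetry, there are two cases.

**Case 1:** $z_i(t_*)=2\psi_i(t_*)$. At $t_*$ we have $k_1\lfloor y_i\rceil^{1/2}=z_i-u_i\ge\psi_i$, so $y_i>\varepsilon$ near $t_*$. There $\dot z_i\le-(k_2-l)<2\dot\psi_i$. Hence $z_i>2\psi_i$ just before $t_*$, a contradiction.

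**Case 2:** $u_i(t_*)=\psi_i(t_*)$. The off-diagonal entries of $H$ are nonpositive, so at $t_*$,
$$(H\mathbf u)_i\ge(H\boldsymbol\psi)_i\ge\lambda\psi_i .$$
By Lemma 1,
$$|\dot y_i-(H\mathbf u)_i|\le k_1\|H\|\sqrt{2\varepsilon}\le\tfrac{\sqrt2}6\lambda\psi_i .$$
Since $\mathbf u$ is continuous, $\dot y_i\ge\frac34\lambda\psi_i(t_*)$ a.e. near $t_*$. On $[t,t_*]$ we have $k_1|y_i|^{1/2}\le3\psi_i(t)$. The last part of Lemma 1 gives, as $t\uparrow t_*$,
$$k_1\lfloor y_i(t_*)\rceil^{1/2}-k_1\lfloor y_i(t)\rceil^{1/2}\ge\frac{\lambda k_1^2}8\,\frac{\psi_i(t_*)}{\psi_i(t)}(t_*-t)\ge\big(2k_2-o(1)\big)(t_*-t).$$
Because $\dot z_i\le k_2+l$, it follows that
$$u_i(t_*)-u_i(t)\le-\big(k_2-l-o(1)\big)(t_*-t).$$
Thus $u_i>\psi_i$ just before $t_*$, again a contradiction.

The claim gives $|\mathbf x(t)|\le3\|\boldsymbol\psi(t)\|$. Letting $g_0\downarrow2|\mathbf x(0)|$ proves (18). ∎

## VI. Examples

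All weights in this section are $1$, so $\kappa=k_1^2/k_2$.

### A. A chain and a strongly connected ring

The *chain* is $0\to1\to\dots\to N$. The *ring* is $1\to2\to\dots\to2N\to1$, where agents $N+1,\dots,2N$ also measure the leader. The ring satisfies the network assumption of [1]. Both networks contain a relay of depth $N$, with $V_j=\{j\}$ for $j\ge1$. The set $V_0$ is $\{0\}$ for the chain and $\{2N\}$ for the ring.

**Corollary 1.** On either network, let $k_2\ge2l$ and $\kappa\ge48$. Then
$$e^{cN/(1+\kappa)}\le\frac{k_2T(R)}R\le12\,e^{24N/\kappa},\qquad e^{cN/(1+\kappa)}\le\Gamma\le4\kappa^{3/2}e^{24N/\kappa}.$$
The upper bounds hold for all $N$, and the lower bounds hold for $N\ge C(1+\kappa)$.

**Proof:** The lower bounds are Theorems 1 and 2. For the upper bounds, let $\lambda=16/\kappa\le\frac13$ and $\gamma=1/(1-\lambda)\le\frac32$. Put $\varphi_i=\gamma^{\min\{i,\,2N-i\}}$.

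For $i\le N$, we have $(H\boldsymbol\varphi)_i\ge(1-1/\gamma)\varphi_i=\lambda\varphi_i$. For $i>N$ on the ring, $(H\boldsymbol\varphi)_i=(2-\gamma)\varphi_i\ge\lambda\varphi_i$. Finally, $\Phi=\gamma^N\le e^{24N/\kappa}$ and $\|H\|\le3$. Theorem 3 completes the proof. ∎

We compare this with the gain condition of [1]. On the ring, that condition implies $\kappa>11/\lambda_1(G)$, where $\lambda_1(G)$ is the least eigenvalue of $G=(H+H^T)/2$. Take the test vector with entries $\sin(\pi i/(N+1))$ for $i\le N$ and zero elsewhere. It gives
$$\lambda_1(G)\le1-\cos\frac\pi{N+1}\le\frac{\pi^2}{2(N+1)^2}.$$
Hence [1] requires $\kappa>2N^2$. Corollary 1 describes what happens below this level. For $k_2\ge2l$ and gain ratios $\kappa_N\ge48$, the DFD converges in finite time for every $N$, and the following holds as $N\to\infty$.

| Normalized settling time | Holds exactly when |
|---|---|
| bounded | $\kappa_N=\Omega(N)$ |
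| at most polynomial in $N$ | $\kappa_N=\Omega(N/\ln N)$ |
| at least $e^{\Omega(N)}$ | $\kappa_N$ is bounded |

### B. The consensus controller

Apply the controller of [1] to the integrators $\dot s_i=u_i$, with a constant leader output $s_0$:
$$u_i=v_i-k_1\lfloor y_i\rceil^{1/2},\qquad\dot v_i=-k_2\,\mathrm{sgn}(y_i).$$
This is (2) with $e_i=s_i-s_0$, $z_i=v_i$ and $\mathbf d=\mathbf0$.

Take the chain with $N\ge C(1+\kappa)$ and the initial state of Theorem 1. In normalized variables, $e_j(1)=P_j(1)-P_0(1)$ has modulus at most $2$. Every agent therefore starts with $|u_i|\le2R$ and $|s_i-s_0|\le R^2/k_2$. Nevertheless, the last agent reaches
$$|u_N|\ge\Theta R\qquad\text{and}\qquad|s_N-s_0|\ge\Theta^2R^2/k_2$$
at later times. With fixed gains, the worst-case control effort thus grows exponentially along the chain.

## VII. Conclusion

For every pair of positive gains, the undisturbed DFD chain carries a growing self-similar wave. On networks with a sufficiently deep relay, this wave makes the worst-case settling time, peak error and noise gain at least exponential in $N/(1+\kappa)$. On the chain and the ring of Section VI, with $\kappa\ge48$ and $k_2\ge2l$, the order of the exponent is optimal. The exact constant in the exponent, and the corresponding bounds for the higher-order differentiators of [3], [4], remain open.

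## References

[1] W. Chen, H. Du, S. Li, "Distributed finite-time differentiator for multi-agent systems under directed graph," arXiv:2402.16260, 2024.

[2] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, 1998, 34(3): 379–384.

[3] "Arbitrary-order distributed finite-time differentiator for multi-agent systems," arXiv:2406.07031, 2024.

[4] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," *International Journal of Robust and Nonlinear Control*, 2025; arXiv:2502.09529.

[5] R. Aldana-López, "Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[6] P. Seiler, A. Pant, K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, 2004, 49(10).

[7] R. H. Middleton, J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Transactions on Automatic Control*, 2010, 55(7).

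[8] I. Herman, D. Martinec, Z. Hurák, M. Sebek, "Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry," *IEEE Transactions on Automatic Control*, 2017.

[9] A. Farnam, A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[10] J. Schauder, "Der Fixpunktsatz in Funktionalräumen," *Studia Mathematica*, 1930, 2: 171–180.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[12] E. H. Lieb, D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, 1972, 28: 251–257.

[13] A. Rantzer, "Scalable control of positive systems," *European Journal of Control*, 2015, 24: 72–80.
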